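# LIMITS OF ACTUAL-HIT UPDATES FOR CONFORMAL RETRIEVAL WITH DECREASING STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal retriever can meet its coverage target after every query by enlarging some of the sets that a threshold learner proposes. The learner may be updated from the hit of the returned set (actual-hit updates) or of its own proposal (counterfactual updates). Actual-hit updates are known to fail when started below the target quantile, which suggests that a higher start would repair them. We study how far tuning can go. We assume i.i.d. queries, a score distribution that is smooth with positive density $f$ at the target quantile, and deterministic nonincreasing step sizes $\eta_t\to0$ with infinite sum.

If $\sum_t\eta_t^2\exp(2f\sum_{i\le t}\eta_i)$ diverges, the actual-hit threshold almost surely ends up a positive distance below the quantile. This holds for every initialization and every rule that enforces coverage by enlarging proposals, even one that sees future labels. The criterion is exact, and it covers $\eta_t=ct^{-\beta}$ for all $0<\beta<1$. For these schedules, raising the learner's cumulative target by $\mu$ standard deviations makes convergence possible exactly when $\mu\ge\mu^\star\approx1.5176$.

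Finally, consider full-pool protection under a quadratic cost condition. No such step sizes and no vanishing deterministic increase of the target give actual-hit updates an expected cumulative excess cost of $O(T^\theta)$ with $\theta<1/2$. The exponent $1/2$ is attained, while counterfactual updates attain $O(T^{1/3}\log T)$.

## 1 INTRODUCTION

A retrieval system pays for each document that it returns and fails when the correct document is left out. Anonymous (2027) requires the fraction of successful retrievals to meet a target after every query. Their method proposes a set using the quantile tracker of Angelopoulos et al. (2024) and returns the whole candidate pool whenever a further miss is unaffordable. With counterfactual updates, its average cost converges to that of the best feasible fixed threshold.

The theoretical case for counterfactual feedback rests on their Proposition 2. An actual-hit threshold never rises above its initial value, so a start below the target quantile causes persistent full-pool returns. A practitioner can avoid this hypothesis without knowing the distribution, simply by starting at the largest score. Indeed, the two updates have nearly equal cost at the default start in that paper's experiments. A second natural repair is to let the learner aim slightly above the required coverage. The existing result therefore leaves open whether counterfactual feedback achieves anything that tuning cannot.

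We show that it does. Coverage after every query confines the actual-hit threshold below a weighted average of its own past values. Random fluctuations pull this average down, and it never recovers. Once it passes the target quantile, the proposals undercover forever. We call this outcome *collapse*.

All three main results assume i.i.d. queries, a positive density and a second-order expansion at the target quantile, and deterministic nonincreasing step sizes that vanish and have infinite sum.

- An exact series test decides when collapse is almost sure for all initializations and protection rules (Theorem 1). Among the schedules $ct^{-\beta}$, $1/2<\beta\le1$, allowed by Anonymous (2027), the only exception is $\beta=1$ with $cf<1/2$.
- For polynomial schedules with $\beta<1$, we find the critical constant for target padding on the scale of the learner's fluctuations, and settle the critical case (Theorem 2).
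- Under full-pool protection and a quadratic cost condition, the best excess-cost exponent of actual-hit updates with vanishing deterministic padding is $1/2$. Counterfactual updates reach $1/3$ (Theorem 3).

## 2 RELATED WORK

**Online conformal prediction and partial feedback.** Gibbs & Candès (2021) introduced calibration from observed misses. Angelopoulos et al. (2024) analyzed decreasing steps, and our Equation (3) is the summation by parts behind their coverage bound. Ge et al. (2025) and Gollapudi et al. (2026) treat limited feedback. The closest result is Proposition 2 of Anonymous (2027). We replace its fixed ceiling by a moving one and analyze how that ceiling falls.

**Hard coverage constraints.** The miss budget is an instance of the conservative-bandit rule of Wu et al. (2016). Liu (2026) proves that, under quadratic cost conditions, the optimal value of the largest expected excess cost up to time $T$ has order $T^{1/3}$. Liu attains this rate with fully observed scores, and we use that paper's cost conditions and decomposition. To our knowledge, $T^{1/3}$ was the best lower bound applicable to actual-hit updates from a high start. For this family we raise the exponent to $1/2$ with padding and to $1$ without it. Gui et al. (2026) and Liang et al. (2026) characterize tradeoffs between long-run and per-round coverage. Their constructions use empirical score quantiles, which an override does not distort.

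**Stochastic approximation and control.** The boundary $cf=1/2$ is classical for the limit law of the unconstrained Robbins–Monro process (Major & Révész, 1973). Here it decides whether a protected process can converge at all. Lamberton et al. (2004) study step-size conditions for a wrong limit in a two-armed bandit algorithm. Our failure also resembles integrator windup under actuator limits (Åström & Rundqwist, 1989). The proofs borrow mixing limit theorems (Rényi, 1958), Poisson-equation averaging (Benveniste et al., 1990), and a monotone map resembling an implicit update (Kulis & Bartlett, 2010).

## 3 SETUP

### 3.1 Threshold sets and protection rules

Query $Z_t$ has $K$ candidates with fixed scores $s(Z_t,j)\in[0,1]$. One candidate, $Y_t$, is correct and has score $S_t$. Let $\mathcal C(Z,\tau)=\{j:s(Z,j)\le\tau\}$ for $\tau>0$, and let this set be empty for $\tau\le0$. The learner proposes $P_t=\mathcal C(Z_t,\tau_t)$ and the system returns $R_t\supseteq P_t$. For a target $\phi=1-\alpha\in(0,1)$, put $\sigma^2=\alpha\phi$ and

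$$A_t=\mathbf 1\{Y_t\in R_t\},\qquad B_t=\mathbf 1\{Y_t\in P_t\},\qquad Q_t=\sum_{i\le t}(A_i-\phi).$$

A *protection rule* is any random choice of sets $R_t\supseteq P_t$ with $Q_t\ge0$ for all $t$. It may depend on the distribution, on extra randomness and on the entire query–label sequence. The *budget rule* of Anonymous (2027) returns the full pool when $H_t=\mathbf 1\{Q_{t-1}<\phi\}$ equals one, and returns $P_t$ otherwise.

### 3.2 Stochastic conditions and document cost

**(C1)** The pairs $(Z_t,Y_t)$ are i.i.d. Their natural filtration is $(\mathcal F_t)$.

**(C2)** The distribution function of $S_t$ satisfies $F(\tau^\star+x)=\phi+fx+O(x^2)$ as $x\to0$, for some $\tau^\star$ and $f>0$. In particular, $0<\tau^\star<1$.

Write $h(\tau)=\mathbb P\{Y\in\mathcal C(Z,\tau)\}$ and $g(\tau)=\mathbb E|\mathcal C(Z,\tau)|$. The best feasible fixed threshold costs $J^\star=g(\tau^\star)$. The average cost and expected cumulative excess are

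$$\widehat J_T=\frac1T\sum_{t\le T}|R_t|,\qquad \mathcal E_T=T(\mathbb E\widehat J_T-J^\star).$$

Only the statements about cost use the next condition.

**(C3)** There are $\lambda,c_-,c_+>0$ such that, for every $\tau$,

$$c_-(h(\tau)-\phi)^2\le g(\tau)-J^\star-\lambda(h(\tau)-\phi)\le c_+(h(\tau)-\phi)^2.$$

For calibrated scores $s(Z,j)=1-\mathbb P(Y=j\mid Z)$, it follows from (C2) (Appendix A.6).

## 4 UPDATE RULES

Counterfactual updates set $\tau_{t+1}=\tau_t+\eta_t(\phi-B_t)$. Actual-hit updates with *padding* $\pi_t$ set

$$\tau_{t+1}=\tau_t+\eta_t(\phi+\pi_t-A_t).\tag{1}$$

Padding raises the learner's target and leaves the required coverage at $\phi$. The case $\pi\equiv0$ is the variant in Anonymous (2027). Throughout, $\tau_1$, $(\eta_t)$ and $(\pi_t)$ are deterministic, may depend on the distribution, and satisfy

$$\eta_t\ge\eta_{t+1}>0,\qquad \eta_t\to0,\qquad \sum_t\eta_t=\infty,\qquad \pi_t\ge0,\qquad\pi_t\to0.\tag{2}$$

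Put $x_t=\tau_t-\tau^\star$. The learner *collapses* if $\limsup_t x_t<0$.

## 5 THEORY

We first identify the ceiling and the cost of collapse. We then determine when collapse is unavoidable and what it costs to prevent.

### 5.1 Coverage and threshold collapse

Let $\delta_1=1/\eta_1$ and $\delta_t=1/\eta_t-1/\eta_{t-1}\ge0$, so that $\eta_t\sum_{i\le t}\delta_i=1$.

**Lemma 1** (Moving ceiling). *For any real numbers $A_t$, Equation (1) gives*

$$Q_{t-1}+\frac{x_t}{\eta_t}=\sum_{i\le t}\delta_ix_i+\sum_{i<t}\pi_i.\tag{3}$$

*If $b_t=\sum_{i\ge t}\eta_i\pi_i$ is finite, then*

$$u_t:=\eta_t\sum_{i\le t}\delta_i(x_i+b_i)=x_t+b_t+\eta_tQ_{t-1}=x_{t+1}+b_{t+1}+\eta_tQ_t.\tag{4}$$

*If also $Q_t\ge0$ for all $t$, then $u_t$ is nonincreasing and $x_t\le u_t$. A single negative $u_t$ then implies collapse.*

**Proposition 1** (Collapse and its cost). *Assume (C1)–(C2), and run Equation (1) under any protection rule.*

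*(a) If $\sum_t\eta_t\pi_t<\infty$, collapse has positive probability.*

*(b) Almost surely on collapse, $\liminf_TT^{-1}\sum_{t\le T}(A_t-B_t)>0$.*

*(c) Under the budget rule and (C3), $\liminf_T\widehat J_T>J^\star$ almost surely on collapse. If collapse has positive probability, then also $\liminf_T\mathcal E_T/T>0$.*

Appendix A.1 proves both statements. Part (a) uses a run of unusually easy queries, which a high start makes very unlikely. The next theorem shows when typical fluctuations suffice.

**Theorem 1** (Series test). *Assume (C1)–(C2), take $\pi\equiv0$ and step sizes satisfying (2), and let*

$$\Sigma=\sum_{t\ge1}\eta_t^2\exp\Big(2f\sum_{i\le t}\eta_i\Big).$$

*(a) If $\Sigma=\infty$, actual-hit updates collapse almost surely, for every $\tau_1$ and every protection rule.*

*(b) If $\Sigma<\infty$, then under the budget rule $\mathbb P(\tau_t\to\tau^\star,\ \sum_tH_t<\infty)$ tends to one as $\tau_1\to\infty$.*

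Appendix A.3 contains the proof. For $\eta_t=ct^{-\beta}$ with $0<\beta\le1$, the series diverges unless $\beta=1$ and $cf<1/2$.

Monotonicity of the steps cannot simply be dropped. The budget rule never triggers when $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$. Taking step $j^{-2/3}$ on the $j$th such query, and zero elsewhere, gives an ordinary convergent Robbins–Monro process.

### 5.2 Target padding and document cost

For $\eta_t=ct^{-\beta}$ with $\beta<1$, the unprotected threshold has asymptotic standard deviation $\varepsilon_t=\sigma\sqrt{\eta_t/(2f)}$. This corresponds to $\varepsilon_t/\eta_t$ misses. We pad by $\mu\ge0$ such deviations:

$$\pi_t=\mu\,\frac{\varepsilon_t-\varepsilon_{t+1}}{\eta_t},\qquad\text{so that}\qquad b_t=\mu\varepsilon_t,\quad \sum_{i\le t}\pi_i=(\mu+o(1))\frac{\varepsilon_t}{\eta_t}.\tag{5}$$

Let $\Phi$ be the standard normal distribution function, and define

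$$r(z)=\frac{\Phi'(z)}{\Phi(z)},\qquad \mu^\star=\min_{z\in\mathbb R}\{z+2r(z)\}\approx1.5176.$$

**Theorem 2** (Critical padding). *Assume (C1)–(C2), let $\eta_t=ct^{-\beta}$ with $0<\beta<1$, and use the padding (5).*

*(a) If $\mu<\mu^\star$, actual-hit updates collapse almost surely, for every $\tau_1$ and every protection rule.*

*(b) If $\mu\ge\mu^\star$, then under the budget rule $\mathbb P(\tau_t\to\tau^\star)>0$ for all sufficiently large $\tau_1$.*

The constant is independent of $\alpha$, $c$, $\beta$ and $F$. Informally, the rescaled threshold behaves like a standard normal variable truncated above at a slowly moving level $z$, so its mean is $-r(z)$. The level then drifts at a rate proportional to $\mu-z-2r(z)$, and it can stop falling only if $\mu\ge\mu^\star$. Appendix A.4 gives the proof.

Even above $\mu^\star$, Proposition 1 leaves a positive probability of collapse. Removing that risk requires much more padding, which itself costs documents.

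**Theorem 3** (Cost of feedback choice). *Assume (C1)–(C3) and use the budget rule.*

*(a) For every $\tau_1$ and all sequences satisfying (2), actual-hit updates have $\limsup_T\mathcal E_T/T^\theta=\infty$ for every $\theta<1/2$.*

*(b) Actual-hit updates with $\tau_1=1/2$, $\eta_t=t^{-1/2}$ and $\pi_t=6(\sqrt{t+1}-\sqrt t)$ have $\mathcal E_T=O(\sqrt T)$.*

*(c) Counterfactual updates with any $\tau_1$ and $\eta_t=ct^{-2/3}$ have $\mathcal E_T=O(T^{1/3}\log T)$.*

Appendix A.5 proves the theorem. The lower bound comes from a conflict: an exponent below $1/2$ forces both the steps and the padding to be so small that $\sum_t\eta_t\pi_t$ converges.

Part (c) is optimal up to its logarithm. Under (C1)–(C3), Theorem 3(ii) of Liu (2026) gives $\max_{t\le T}\mathcal E_t=\Omega(T^{1/3})$ for every policy that selects a threshold before seeing the query and keeps $Q_t\ge0$ on every stream.

## 6 RELATION TO REPORTED EXPERIMENTS

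We ran no experiments. Anonymous (2027, Table 17) uses $\beta=0.6$ on SQuAD, where the empirical quantile is about $0.244$. From $\tau_1=0.3$, actual-hit updates return 26.9 documents per query, against 2.88 for counterfactual updates. Their proposition does not cover this start. From $\tau_1=0.5$, the costs are 2.62 and 2.61.

Under (C1)–(C2), both starts collapse almost surely. This suggests that the agreement at $0.5$ is a finite-horizon effect. Those experiments permute a finite collection, however, so our theorem does not apply to them literally.

## 7 CONCLUSION

Under the stated conditions, neither a high start nor a better protection rule rescues unpadded actual-hit updates when $\Sigma=\infty$. Padding can rescue them, but under the budget rule its best cost exponent is $1/2$, against $1/3$ for counterfactual updates. These lower bounds concern the family (1)–(2). They do not cover data-dependent steps or tuning to a known horizon. We also give no bound on the time of collapse or on the size of the final gap.

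## A PROOFS OF COLLAPSE AND DOCUMENT-COST BOUNDS

We prove the pathwise statements first, then construct processes that dominate every protection rule. The deterministic constants $C$ and $c'>0$ may change between lines. They may depend on the distribution and the learner's parameters, but never on time.

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Equation (3) holds at $t=1$. By (1), its left side increases by $\pi_t+\delta_{t+1}x_{t+1}$ from $t$ to $t+1$. The sequence $x_t+b_t$ obeys the unpadded recursion, so applying (3) to it gives (4). Finally, $u_t-u_{t+1}=(\eta_t-\eta_{t+1})Q_t$. □

*Proof of Proposition 1.* (a) Choose $\epsilon\in(0,\tau^\star)$ with $F(\tau^\star-\epsilon)>0$. For each $T$, the event that $S_t\le\tau^\star-\epsilon$ for all $t<T$ has positive probability. On it, $x_t\ge-\epsilon$ implies $A_t=1$ for $t<T$. Hence $x_t\le z_t$ for $t\le T$, where $z_1=x_1$ and

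$$z_{t+1}=\max\{z_t-\eta_t(\alpha-\pi_t),\ -\epsilon+\eta_t(\phi+\pi_t)\}.$$

By (2), this deterministic sequence has $\limsup z_t\le-\epsilon$. Since $b_t\to0$, we can choose $T$ with $\eta_T\sum_{t\le T}\delta_t(z_t+b_t)<0$. Then $u_T<0$ on the event.

(b) On collapse, some rational $\epsilon>0$ has $x_t\le-\epsilon$ eventually. The strong law gives $\limsup T^{-1}\sum_{t\le T}B_t\le F(\tau^\star-\epsilon)<\phi$, whereas $T^{-1}\sum_{t\le T}A_t\ge\phi$.

(c) Put $a_t=\mathbb E[A_t\mid\mathcal F_{t-1}]-\phi$. The budget rule executes a predictable threshold, so (C3) gives

$$c_-a_t^2\le\mathbb E[|R_t|\mid\mathcal F_{t-1}]-J^\star-\lambda a_t\le c_+a_t^2.$$

Moreover, $a_t^2\ge\alpha^2H_t\ge\alpha^2(A_t-B_t)$. The first claim follows from (b), $Q_T\ge0$ and the martingale strong law for $|R_t|$ and $A_t$. Taking expectations gives, for either type of update,

$$c_-\sum_{t\le T}\mathbb Ea_t^2\le\mathcal E_T-\lambda\mathbb EQ_T\le c_+\sum_{t\le T}\mathbb Ea_t^2.\tag{6}$$

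Fatou's lemma and (b) give the second claim. □

### A.2 Comparison processes

The update is not monotone in the threshold, so we soften the hit to $\widehat B_t=\min\{1,(\tau_t-S_t)^+/\eta_t\}\le B_t$. Every protection rule satisfies

$$x_{t+1}\le G_t(x_t),\qquad G_t(x)=x+\eta_t(\phi+\pi_t)-\min\{\eta_t,(\tau^\star+x-S_t)^+\},$$

and $G_t$ is nondecreasing. We use four adapted instances of (1), each with $A_t=I_t+p_t\in[0,1]$ and each with its own $Q_t$ and $u_t$.

| Process | $I_t$ | $p_t$ |
|---|---|---|
| free | $B_t$ | $0$ |
| soft | $\widehat B_t$ | $0$ |
| budget | $B_t$ | $H_t(1-B_t)$ |
| minimal | $\widehat B_t$ | $(\phi-Q_{t-1}-\widehat B_t)^+$ |

In the last two, $Q_t\ge0$, and $p_t>0$ implies $Q_{t-1}<\phi$.

**Domination.** The soft process iterates $G_t$, so from a common start it dominates the threshold under every protection rule. When $b_1<\infty$, Equation (4) shows that every protection rule has

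$$x_{t+1}\le\min\{G_t(x_t),\,u_t-b_{t+1}\},$$

with equality for the minimal process. Since $u_t$ is nondecreasing in $x_1,\dots,x_t$, induction shows that the minimal process dominates both $x_t$ and $u_t$.

**Boundedness.** All four processes are deterministically bounded. For the upper bound, the threshold decreases whenever $\tau_t\ge1+\eta_1$ and $\pi_t<\alpha$. For the lower bound, consider a run $m\le t<T$ with $\tau_t\le0$, so that $I_t=0$. The first two processes increase along it. The last two have $Q_t\le\max\{Q_{m-1},1\}\le Q_{m-1}+1$, and summation by parts gives $\sum_{t=m}^{T-1}\eta_t(A_t-\phi)\le\eta_m$. Thus

$$\tau_t\ge\min\{\tau_1,0\}-2\eta_1.\tag{7}$$

**Drift and noise.** Let $d(x)=h(\tau^\star+x)-\phi$. Condition (C2) and monotonicity give $|d(x)|\le C|x|$ and a constant $\kappa>0$, depending only on $F$ and $\phi$, with

$$\frac{f|x|}{1+\kappa|x|}\le\operatorname{sgn}(x)\,d(x)\le f|x|(1+\kappa|x|)\qquad(x\in\mathbb R).\tag{8}$$

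Put $d_t=\mathbb E[I_t\mid\mathcal F_{t-1}]-\phi$, $\xi_t=\phi+d_t-I_t$ and $\xi_t^\star=\phi-\mathbf 1\{S_t\le\tau^\star\}$. Then

$$x_{t+1}=x_t+\eta_t(\pi_t-d_t+\xi_t-p_t).\tag{9}$$

We have $d(x_t-\eta_t)\le d_t\le d(x_t)$. Also, $I_t=\mathbf 1\{S_t\le\tau^\star\}$ unless $|S_t-\tau^\star|\le|x_t|+\eta_t$. Consequently,

$$\begin{gathered}|d_t-fx_t|\le C(x_t^2+\eta_t),\qquad \operatorname{sgn}(x_t)d_t\ge\frac{f|x_t|}{1+\kappa|x_t|}-C\eta_t,\\ \mathbb E[(\xi_t-\xi_t^\star)^2\mid\mathcal F_{t-1}]\le C(|x_t|+\eta_t).\end{gathered}\tag{10}$$

### A.3 Proof of Theorem 1

Here $\pi\equiv0$. Define

$$y_t=e^{f\sum_{i<t}\eta_i},\qquad k_t=\eta_ty_{t+1},\qquad V_t=1+\sum_{i<t}k_i^2,\qquad\nu_t=\frac{\sqrt{V_t}}{y_t}.$$

Then $\Sigma=\sum_tk_t^2$ and $\nu_{t+1}^2=e^{-2f\eta_t}\nu_t^2+\eta_t^2$. This recursion and (2) imply $\nu_t\to0$. With $c_0=\min\{1/\eta_1,1/(2f)\}$, induction also gives

$$\nu_1^2\ge c_0\eta_1,\qquad\nu_{t+1}^2\ge c_0\eta_t\ge c_0\eta_{t+1}.\tag{11}$$

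**Lemma 2** (Fluctuations on every event). *Let $\bar x_t$ be the soft process, with positive and negative parts $\bar x_t^\pm$. If $\Sigma=\infty$, every event $E$ satisfies $\mathbb E[\mathbf 1_E\bar x_t^\pm]/\nu_t\to\mathbb P(E)\sigma/\sqrt{2\pi}$.*

*Proof.* For $L(x)=x^2e^{2\kappa|x|}$, Equation (10) gives $L'(\bar x_t)d_t\ge2fL(\bar x_t)-C\eta_t$. Taylor's theorem and boundedness yield $\mathbb EL(\bar x_{t+1})\le e^{-2f\eta_t}\mathbb EL(\bar x_t)+C\eta_t^2$. Hence $\mathbb E\bar x_t^2\le C\nu_t^2$.

By (9)–(11), $\bar x_{t+1}=e^{-f\eta_t}\bar x_t+\eta_t(\xi_t+e_t)$ with $\mathbb E|e_t|\le C\nu_t^2$. Therefore

$$y_T\bar x_T=x_1+\sum_{t<T}k_t\xi_t^\star+\sum_{t<T}k_t(\xi_t-\xi_t^\star)+\sum_{t<T}k_te_t.$$

The second sum is a martingale with variance at most $C\sum_{t<T}k_t^2(\nu_t+\eta_t)=o(V_T)$. For the third, sum the identity

$$y_{t+1}\nu_{t+1}^2-y_t\nu_t^2=k_t\eta_t-(1-e^{-f\eta_t})y_t\nu_t^2$$

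to obtain $\sum_{t<T}k_t\nu_t^2\le C(1+\sum_{t<T}k_t\eta_t)$. This is $o(\sqrt{V_T})$, because $k_t\eta_t\le2\nu_{t+1}(\sqrt{V_{t+1}}-\sqrt{V_t})$. Thus $\bar x_T/\nu_T-V_T^{-1/2}\sum_{t<T}k_t\xi_t^\star\to0$ in $L^1$.

The $\xi_t^\star$ are bounded, centered and i.i.d. with variance $\sigma^2$. By (11), $k_t^2/V_{t+1}\le\eta_t/c_0\to0$, so $\max_{t<T}k_t^2/V_T\to0$. The normalized sum is bounded in $L^2$ and converges in law to $N(0,\sigma^2)$ by Lindeberg's theorem.

Deleting its first $n$ terms changes it by $o(1)$ and makes it independent of $\mathcal F_n$. The claim therefore holds with $\mathbb P(E\mid\mathcal F_n)$ in place of $\mathbf 1_E$. These variables converge in $L^2$ to $\mathbb P(E\mid\mathcal F_\infty)$. Since $\bar x_t/\nu_t$ is $\mathcal F_\infty$-measurable and bounded in $L^2$, the claim follows. □

*Proof of Theorem 1(a).* Fix any protection rule and let $E=\{u_t\ge0\text{ for all }t\}$. By Lemma 1, it suffices to show $\mathbb P(E)=0$. Put

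$$\Theta_T=\frac{\mathbb E[\mathbf 1_Eu_T]}{\eta_T}=\sum_{t\le T}\delta_t\mathbb E[\mathbf 1_Ex_t],\qquad\Lambda_T=\sum_{t\le T}\delta_t\nu_t,\qquad\Omega_T=\sum_{t\le T}\delta_t\eta_t\Lambda_t.$$

Equation (11) gives $\Lambda_T\ge\sqrt{c_0/\eta_T}\to\infty$. For $t\ge2$ we have $\delta_t\eta_t=1-\eta_t/\eta_{t-1}$. These terms have infinite sum because $\eta_t\to0$, so $\Omega_T\to\infty$.

We use domination twice. First, $x_t\le\bar x_t$ and Lemma 2 give

$$0\le\Theta_T\le\sum_{t\le T}\delta_t\mathbb E[\mathbf 1_E\bar x_t]=o(\Lambda_T).$$

Second, on $E$ we have $x_t\le\min\{\bar x_t,u_t\}\le u_t-\bar x_t^-$. Hence

$$0\le\Theta_T\le\sum_{t\le T}\delta_t\eta_t\Theta_t-\sum_{t\le T}\delta_t\mathbb E[\mathbf 1_E\bar x_t^-]=o(\Omega_T)-\Big(\frac{\sigma\mathbb P(E)}{\sqrt{2\pi}}+o(1)\Big)\Lambda_T.$$

If $\mathbb P(E)>0$, then $\Lambda_t\le\Omega_t/4$ for all large $t$. For these $t$,

$$\Omega_{t-1}\ge(1-\delta_t\eta_t/4)\,\Omega_t\ge(\eta_t/\eta_{t-1})^{1/4}\,\Omega_t.$$

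Thus $\Omega_t=O(\eta_t^{-1/4})$, which contradicts $\Omega_t\ge4\sqrt{c_0/\eta_t}$. □

*Proof of Theorem 1(b).* Let $n$ be the first time with $\tau_n<1$. All earlier proposals hit, so $n$ is deterministic and $Q_{n-1}=\alpha(n-1)$. As $\tau_1\to\infty$, we have $n\to\infty$ and eventually $x_n\ge(1-\tau^\star)/2$. Continue from time $n$ with the free process. We show that it never triggers the budget rule, with probability $1-o(1)$. Constants in this proof are independent of $\tau_1$.

Let $\chi(x)=x/(1+\kappa x)$. For $x_t>0$ and $t\ge n$ large, Taylor's theorem and the upper bound in (8) give

$$\chi(x_{t+1})\ge e^{-f\eta_t}\chi(x_t)+\eta_t\chi'(x_t)\xi_t-C\eta_t^2.$$

As long as $x_n,\dots,x_{T-1}>0$, it follows that

$$y_T\chi(x_T)\ge\chi(x_n)+\sum_{t=n}^{T-1}k_t\chi'(x_t^+)\xi_t-C\sum_{t\ge n}k_t^2.$$

The martingale has variance at most $\sum_{t\ge n}k_t^2=o(1)$. Doob's inequality and induction show that, with probability $1-o(1)$, every $t\ge n$ has $x_t>0$ and $y_t\chi(x_t)\ge c_1:=\chi((1-\tau^\star)/2)/2$. Then $d_t\ge fc_1/y_t$ by (8). With $c_2=\min\{\alpha,fc_1\}$, we obtain

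$$Q_T\ge c_2\Gamma_T-\sum_{t=n}^T\xi_t,\qquad\Gamma_T:=\sum_{t\le T}\frac1{y_t}\ge\frac T{y_T}.$$

Since $y_{t+1}-y_t\le fk_t$, Hardy's inequality gives

$$\sum_T\Gamma_T^{-2}\le\sum_T(y_T/T)^2\le4(1+f^2\Sigma)<\infty.$$

The Hájek–Rényi inequality for martingales now yields

$$\mathbb P\Big(\sup_{T\ge n}\Gamma_T^{-1}\Big|\sum_{t=n}^T\xi_t\Big|\ge\frac{c_2}2\Big)\le\frac4{c_2^2}\sum_{t\ge n}\Gamma_t^{-2}=o(1).$$

With probability $1-o(1)$, therefore, $Q_T\ge1$ for all $T\ge n-1$, and the budget and free processes coincide. The free process converges almost surely to $\tau^\star$ by the Robbins–Monro theorem, using (8), $\sum\eta_t=\infty$ and $\sum\eta_t^2\le\Sigma$. □

### A.4 Proof of Theorem 2

Take $\eta_t=ct^{-\beta}$ and the padding (5). Define $X_t=x_t/\varepsilon_t$ and $U_t=u_t/\varepsilon_t-\mu$. For the budget and minimal processes, let $\rho=\inf\{t:U_t<-\mu\}$ be the first time that the ceiling is negative. For these two processes, (4) gives

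$$U_t-X_t=\eta_tQ_{t-1}/\varepsilon_t\ge0,\qquad p_t>0\ \Longrightarrow\ U_t-X_t\le C\sqrt{\eta_t}.\tag{12}$$

Also, $\sum_{i\le t}\delta_i\varepsilon_i\le2\varepsilon_t/\eta_t$, so (4) gives

$$|U_t+\mu|\le|U_n+\mu|+2\max_{n\le i\le t}|X_i+\mu|\qquad(t\ge n).\tag{13}$$

With $\ell_t=\eta_t/\varepsilon_{t+1}$, Equation (9) becomes

$$X_{t+1}-X_t=w_t+\ell_t(\xi_t-p_t),\qquad w_t=\Big(\frac{\varepsilon_t}{\varepsilon_{t+1}}-1\Big)X_t+\ell_t(\pi_t-d_t).\tag{14}$$

Here $\ell_t\pi_t=O(1/t)=o(\eta_t)$. Both $\ell_t$ and $w_t$ are $O(\sqrt{\eta_t})$, because $x_t$ is bounded.

**Lemma 3** (Tightness). *For the budget and minimal processes, and for the free process with $\rho:=\infty$, all large $n$ and all $t\ge n$ satisfy*

$$\mathbb E[e^{|X_t|}\mathbf 1\{\rho\ge t\}\mid\mathcal F_{n-1}]\le Ce^{|X_n|}.$$

*Proof.* Let $W(X)=\cosh((|X|-\mu-1)^+)$, which is comparable to $e^{|X|}$ and nondecreasing on $[-\mu-1,\infty)$. Let $t<\rho$ be large. If $p_t>0$, then (12) and (14) give $X_{t+1}\ge-\mu-1$. In all cases, therefore, $W(X_{t+1})\le W(X_t+w_t+\ell_t\xi_t)$.

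By (10), $\operatorname{sgn}(X_t)w_t\le\eta_t(C-c'|X_t|)$. The derivative $W'$ is locally Lipschitz, and $0\le W''\le W$ almost everywhere. Hence

$$\begin{aligned}\mathbb E[W(X_{t+1})\mid\mathcal F_{t-1}]&\le(1+C\eta_t)W(X_t)+\eta_t|W'(X_t)|(C-c'|X_t|)\\&\le(1-\eta_t)W(X_t)+C\eta_t.\end{aligned}$$

The last step uses $|W'|/W\to1$ at infinity. Multiply by $\mathbf 1\{\rho>t\}$ and iterate. □

Call $t$ *regular* if $|X_t|,|U_t|\le7\log t$. Put $q(z)=(\mu-z)/2-r(z)$ and $\gamma=\min\{\beta,1-\beta\}/5$. We use the standard facts $\max\{0,-z\}<r(z)\le1+|z|$ and $r'=-r(z+r)$.

**Lemma 4** (Motion of the ceiling). *For the budget and minimal processes and all large $n$, there is an event $\mathcal G_n$ with $\mathbb P(\mathcal G_n\mid\mathcal F_{n-1})\ge1-n^{-2}$ on which*

$$\Big|U_T-U_m-\sum_{t=m}^{T-1}\frac\beta t\,q(U_t)\Big|\le m^{-\gamma}$$

*whenever $n\le m<T$ and $m,\dots,T-1$ are all regular.*

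*Proof.* The notation $\tilde O$ hides deterministic constants and powers of the logarithm of the time index. Equation (4) gives

$$U_{t+1}+\mu=\sqrt{\eta_{t+1}/\eta_t}\,(U_t+\mu)+(1-\eta_{t+1}/\eta_t)(X_{t+1}+\mu).$$

At regular times, therefore,

$$U_{t+1}-U_t=\frac\beta t\big[q(U_t)+X_t+r(U_t)\big]+\tilde O(t^{-1-\beta/2}).\tag{15}$$

It remains to bound the sum of $(\beta/t)(X_t+r(U_t))$.

**Poisson equation.** Let $\Psi(X,z)=\int_z^X(1-r(z)/r(y))\,dy$. Since $(1/r)'(y)=1+y/r(y)$,

$$\Psi_{XX}-X\Psi_X=-(X+r(z)),\qquad\Psi_X(z,z)=0.$$

During a step from a large regular time, the arguments satisfy $|X|,|z|=O(\log t)$ and $X\le z+\tilde O(\sqrt{\eta_t})$. As $r$ is decreasing and $|r'/r|\le1+2|z|$, we have $r(z)/r(y)\le2$ for $y$ between $X$ and $z$. Differentiation then shows that $\Psi$, $\Psi_z$ and the first three $X$-derivatives are $\tilde O(1)$. By (12), $\Psi_X(X_t,U_t)=\tilde O(\sqrt{\eta_t})$ whenever $p_t>0$.

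At regular times, (10) and the Cauchy–Schwarz inequality give

$$w_t=-f\eta_tX_t+\tilde O(\eta_t^{3/2}+t^{-1}),\qquad\tfrac12\ell_t^2\,\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=f\eta_t+\tilde O(\eta_t^{5/4}).$$

Write $\Psi_t=\Psi(X_t,U_t)$. A Taylor expansion using (14) and (15) yields

$$\Psi_{t+1}-\Psi_t=-f\eta_t(X_t+r(U_t))+\zeta_t+\tilde O(\eta_t^{5/4}+t^{-1}+\eta_tp_t),\tag{16}$$

where

$$\zeta_t=\Psi_X\ell_t\xi_t+\tfrac12\Psi_{XX}\ell_t^2\big(\xi_t^2-\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\big)$$

and the derivatives are evaluated at $(X_t,U_t)$. Set $\zeta_t=0$ at other times. Regularity is predictable, so $\zeta_t$ is a martingale difference of size $\tilde O(\sqrt{\eta_t})$.

**Summation.** Let $\omega_t=\beta/(ft\eta_t)$, a multiple of $t^{\beta-1}$. The maximal Azuma inequality and a union bound over $m\ge n$ give an event $\mathcal G_n$ of the required probability on which, for all $T>m\ge n$,

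$$\sum_{t=m}^{T-1}\omega_t\zeta_t=\tilde O(m^{(\beta-1)/2}),\qquad\sum_{t=m}^{T-1}t^{\gamma-1}\xi_t=\tilde O(m^{\gamma-1/2}).$$

Multiply (16) by $\omega_t$ and sum over a regular stretch. Summation by parts bounds the left side by $\tilde O(m^{\beta-1})$. The first two error terms contribute $\tilde O(m^{-\beta/4}+m^{\beta-1})$.

The last error term contributes at most $C\sum_tt^{\gamma-1}p_t$. Substitute $p_t=\pi_t-d_t+\xi_t-(x_{t+1}-x_t)/\eta_t$ from (9). Along the stretch, $\pi_t$, $d_t$, $x_t$ and $x_{t+1}$ are $\tilde O(t^{-\beta/2})$, and $t^{\gamma-1}/\eta_t$ is decreasing. Another summation by parts bounds this contribution by $\tilde O(m^{\gamma-\beta/2})$.

All these bounds, and the summed error in (15), are $o(m^{-\gamma})$. □

*Proof of Theorem 2(a).* By domination, it suffices to show that $\rho<\infty$ almost surely for the minimal process. On $\{\rho=\infty\}$, Lemma 3 and Borel–Cantelli give $|X_t|\le3\log t$ eventually. By (13), all large times are then regular. Almost surely, $\mathcal G_n$ also holds for all large $n$. Since $q\le(\mu-\mu^\star)/2<0$, Lemma 4 gives $U_T\to-\infty$, contradicting $\rho=\infty$. □

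*Proof of Theorem 2(b).* We steer the budget process to a favorable state and then show that it can remain safe. A minimizer $z_\star$ of $z+2r(z)$ exists because this function exceeds $|z|$. In particular, $|z_\star|<\mu^\star\le\mu$.

**Reaching a favorable state.** Consider the deterministic path with $A_t=B_t=\mathbf 1\{x_t\ge0\}$. Let $t_0$ be its first time with $x_t<0$. This time is finite and tends to infinity with $\tau_1$. For large $t$, each step points toward zero and has length between $\min\{\phi,\alpha/2\}\eta_t$ and $\eta_t$. For large $\tau_1$, induction therefore gives $|x_t|\le\eta_{t-1}$ for all $t\ge t_0$. By (3),

$$Q_{t-1}=\sum_{i<t_0}\delta_ix_i+\sum_{i<t}\pi_i+O(\log t)\qquad(t\ge t_0),$$

with a constant independent of $\tau_1$. The first sum is nonnegative and the second has order $t^{\beta/2}$.

Fix any $\tau_1$ large enough that $Q_{t-1}\ge1$ for all $t\ge t_0$. The budget rule then changes no outcome on this path. Each prescribed outcome has conditional probability at least $\min\{\alpha,\phi\}$, so every finite initial segment has positive probability. Along the path, $X_t\to0$, and $U_t\to\mu$ by (5) and (12).

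**Remaining safe.** Condition on following the path up to a large time $n$. By Lemmas 3 and 4 and Equation (13), with conditional probability at least $1/2$, the event $\mathcal G_n$ holds and every finite $t\in[n,\rho]$ is regular.

On this event, suppose that $T>n$ is the first time with $U_T\le z_\star$. Then $T\le\rho$, since $z_\star>-\mu$. Let $m\in[n,T)$ be the last time with $U_m\ge z_\star+(\log m)^{-2}$. Such a time exists because $U_n$ is close to $\mu>z_\star$.

We have $q(z_\star)\ge0$ and $q'(z_\star)=0$, so $q(U_t)\ge-C(\log t)^{-4}$ for $m<t<T$. The term $t=m$ in Lemma 4 is $\tilde O(1/m)$. For large $n$, therefore,

$$U_T-z_\star\ge(\log m)^{-2}-C(\log m)^{-3}-2m^{-\gamma}>0,$$

a contradiction. Hence $\rho=\infty$, and $|x_t|\le7\varepsilon_t\log t\to0$. □

### A.5 Proof of Theorem 3

Recall that $a_t=\mathbb E[A_t\mid\mathcal F_{t-1}]-\phi$. It equals $\alpha$ when $H_t=1$ and $d(x_t)$ otherwise.

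*Proof of (a).* Suppose that $\mathcal E_T=O(T^\theta)$, where we may take $0<\theta<1/2$. By (6),

$$\mathbb EQ_T\le CT^\theta,\qquad\sum_{t\le T}\mathbb Ea_t^2\le CT^\theta.\tag{17}$$

**The steps must be small.** Boundedness and (8) give $x_t^2\le Ca_t^2$. Thus $v_t=\operatorname{Var}(x_t)$ and $|\operatorname{Cov}(x_t,A_t)|=|\operatorname{Cov}(x_t,a_t)|$ are both at most $C\,\mathbb Ea_t^2$. Also,

$$\operatorname{Var}(A_t)\ge\mathbb E[(\phi+a_t)(\alpha-a_t)]\ge\sigma^2/2-C\,\mathbb Ea_t^2.$$

The deterministic padding does not enter the variance of (1), so

$$\frac{v_{t+1}-v_t}{\eta_t}\ge\frac{\sigma^2}2\eta_t-C\,\mathbb Ea_t^2.$$

The left side sums over $t\le n$ to $v_{n+1}/\eta_n-\sum_{t\le n}\delta_tv_t$. Hence

$$n\eta_n\le C\,\mathbb Ea_{n+1}^2/\eta_n+Cn^\theta.$$

By (17), some $n\in[T/2,T]$ has $\mathbb Ea_{n+1}^2\le CT^{\theta-1}$. For this $n$, the last display gives $\eta_n\le C(T^{\theta/2-1}+T^{\theta-1})$. Monotonicity yields $\eta_T\le CT^{\theta-1}$.

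**The padding must be small.** Sum (1), take expectations and sum by parts:

$$\sum_{t\le T}\eta_t\pi_t=\mathbb Ex_{T+1}-x_1+\eta_T\mathbb EQ_T+\sum_{t<T}(\eta_t-\eta_{t+1})\mathbb EQ_t.$$

By (17), the right side is at most

$$C+C\sum_{t\le T}\eta_t\big(t^\theta-(t-1)^\theta\big)\le C+C\sum_{t\ge1}t^{2\theta-2}<\infty.$$

Proposition 1(a,c) now gives $\liminf\mathcal E_T/T>0$, a contradiction. □

*Proof of (b).* Equation (7) gives $x_t\ge-3$. Once $\pi_t\le\alpha/2$, the threshold falls by at least $\alpha\eta_t/2$ when $\tau_t\ge1$, and never rises by more than one. Thus $x_t\le2$ after a deterministic time. From then on, (3) gives

$$\sqrt t-6=-3\sqrt t+6(\sqrt t-1)-2\sqrt t\le Q_{t-1}\le C\sqrt t.$$

Triggers therefore stop by a deterministic time. Afterward, (8), boundedness and $\pi_t\le3\eta_t$ give $\mathbb Ex_{t+1}^2\le(1-c'\eta_t)\mathbb Ex_t^2+C\eta_t^2$. Induction yields $\mathbb Ex_t^2=O(t^{-1/2})$. Since $a_t^2\le Cx_t^2$ at these times, (6) completes the proof. □

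*Proof of (c).* The thresholds form the free process with $\mu=0$. Lemma 3 gives $\sup_t\mathbb Ee^{|X_t|}<\infty$. Hence $\mathbb Ex_t^2=O(t^{-2/3})$ and $\mathbb E\max_{t\le T+1}|X_t|=O(\log T)$. Applying (3) with $B_t$ in place of $A_t$ gives

$$D_T:=\max_{t\le T}\Big|\sum_{i\le t}(B_i-\phi)\Big|\le\frac{3\varepsilon_{T+1}}{\eta_{T+1}}\max_{t\le T+1}|X_t|.$$

Thus $\mathbb ED_T=O(T^{1/3}\log T)$.

At the last $t\le T$ with $A_t>B_t$, if there is one, the budget rule gives $Q_t<1$. Therefore $\sum_{t\le T}(A_t-B_t)\le1+D_T$ and $Q_T\le1+2D_T$. Finally,

$$\mathbb E[A_t-B_t\mid\mathcal F_{t-1}]=H_t(\alpha-d(x_t))\ge\alpha H_t/2-Cx_t^2,\qquad a_t^2\le H_t+Cx_t^2.$$

Equation (6) gives $\mathcal E_T\le C(1+\mathbb ED_T+\sum_{t\le T}\mathbb Ex_t^2)=O(T^{1/3}\log T)$. □

### A.6 Calibrated scores satisfy the cost condition

Suppose that $\mathbb P(Y=j\mid Z)=1-s(Z,j)$ and (C2) holds. With $\lambda=1/(1-\tau^\star)$, the middle expression in (C3) equals

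$$\lambda\,\mathbb E\sum_{j\in\mathcal C(Z,\tau)\triangle\mathcal C(Z,\tau^\star)}|s(Z,j)-\tau^\star|.$$

This quantity is bounded and does not decrease as $\tau$ moves away from $\tau^\star$ on either side. Near $\tau^\star$, it equals $\lambda\int|z-\tau^\star|(1-z)^{-1}\,dF(z)$ over the half-open interval between the two thresholds. By (C2), that integral has order $(\tau-\tau^\star)^2$, as does $(h(\tau)-\phi)^2$. Away from $\tau^\star$, both quantities lie between positive constants. This proves (C3). □
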